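\documentclass[runningheads,envcountsame]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,bbm,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\onevec}{\mathbbm{1}}
\newcommand{\unit}[1]{\mathbf{e}_{#1}}
\newcommand{\transpose}[1]{#1^{\intercal}}
\newcommand{\RLT}{\mathcal{R}}
\newcommand{\LandP}{\mathcal{L}}
\newcommand{\Split}{\mathcal{S}}
\newcommand{\Disj}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\free}{free}
\DeclareMathOperator{\core}{core}

\title{Which Disjunctions Dominate the Reformulation-Linearization-Technique?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Which Disjunctions Dominate RLT?}
\institute{}

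\begin{document}

\maketitle

\begin{abstract}
  Hof and Walter characterized disjunctions that are dominated by the reformulation-linearization-technique (RLT).
  We ask the converse question: how much disjunctive programming does it take to dominate RLT?
  We answer it in terms of the graph $G$ formed by the symmetry equations $y_{i,j} = y_{j,i}$ that are imposed.
  A single round of disjunctions suffices if and only if it completely enumerates every connected component of $G$.
  The required number of rounds of lift-and-project cuts, split cuts or arbitrary two-term cuts is exactly the tree-depth of $G$.
  Up to polynomial factors, the worst-case size of a branch-and-cut proof of one RLT inequality is exponential in the treewidth of $G$, even if arbitrary disjunctions may be used for branching and for cutting.
  For the full RLT closure with $n$ binary variables this size is $2^{n - O(\sqrt{n})}$.
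  As an application, we obtain quadratic assignment problems of order $m$ whose Adams-Johnson bound is exact, but whose usual compact linearizations require proofs of size $m!/2^{O(m)}$.

  \keywords{reformulation-linearization-technique \and disjunctive programming \and split rank \and branch-and-cut \and tree-depth \and treewidth}
\end{abstract}

\section{Introduction}
\label{sec_intro}

There are two classical ways to tighten the relaxation $P \subseteq [0,1]^N$ of a mixed-integer program with binary variables $B \subseteq N$.
The \emph{reformulation-linearization-technique (RLT)} of Adams and Sherali~\cite{AdamsS86} multiplies the constraints by $x_j$ and $1 - x_j$ and introduces a variable $y_{i,j}$ for each product.
\emph{Disjunctive programming}~\cite{Balas98} covers the feasible points by several pieces of $P$ and takes their convex hull.
Its simplest form, \emph{lift-and-project}~\cite{BalasCC93}, differs from RLT only by the absence of the equations $y_{i,j} = y_{j,i}$~\cite{LovaszS91}.

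Hof and Walter~\cite{HofW25} recently gave these equations a geometric meaning and determined for which enumerations of a set of binary variables RLT (with continuous variables admitted as factors) always dominates the disjunctive hull.
Essentially, these are the ones that stem from an equation $\sum_{j \in J} x_j = 1$.
They have at most $n + 1$ terms, where $n \coloneqq |B|$.
This may suggest that RLT is worth only a modest amount of disjunctive programming.
We therefore ask: \emph{which disjunctions, how many rounds of them, and how many of them in total are needed to dominate RLT?}

To our knowledge, only individual separations are known.
Cornu{\'e}jols and Li~\cite{CornuejolsL01} compared elementary closures with respect to inclusion, and Au and Tun{\c{c}}el~\cite{AuT09} found stable set problems for which symmetry makes a difference.
Oliveira and Pudl{\'a}k~\cite{OliveiraP19} showed that Chv{\'a}tal-Gomory proofs do not polynomially simulate Lov{\'a}sz-Schrijver proofs.
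Cornu{\'e}jols and Dubey~\cite{CornuejolsD23} showed that two rounds of lift-and-project are not dominated by variable branching with $2^{(n-1)/6}$ leaves.
Polytopes of linear split rank are given in~\cite{CornuejolsL02,DashD24}, but these need linearly many rounds of RLT as well.
Interpolation yields size bounds of the form $2^{n^{c}}$ with a small constant $c$ for split cuts~\cite{Dash10} and for general branching~\cite{GlaeserP24} on pure binary programs.
Dadush and Tiwari~\cite{DadushT20} proved a bound of $2^n/n$ for a compact mixed-integer program, which concerns branching without cutting planes.

\paragraph{Contribution and outline.}
In Section~\ref{sec_closures} we define the closure $\RLT_G(P)$ in which symmetry is imposed on the edges of a graph $G$.
It ranges from lift-and-project (no edges) to RLT (all edges).
We also introduce the polytopes used in all our lower bounds.
They have $n$ binary variables, $n$ continuous variables and $O(n)$ constraints.

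In Section~\ref{sec_hulls} we characterize the finite families of disjunctions that dominate $\RLT_G$ in one round (Theorem~\ref{thm_one_round}).
We then show that the number of rounds of lift-and-project or split cuts needed is exactly the tree-depth of $G$ (Theorem~\ref{thm_rounds}).
For RLT itself this means $2^n$ terms or $n$ rounds, which is the same effort as for the mixed-integer hull.

Section~\ref{sec_bc} treats branch-and-cut with arbitrary disjunctions and locally valid cuts.
It derives all inequalities of $\RLT_G$ in polynomial size if and only if $G$ has treewidth $O(\log n)$ (Theorem~\ref{thm_treewidth}).
For RLT itself, and for every set of feasible binary vectors, it can be forced to come within a factor $2^{O(\sqrt{n})}$ of listing all these vectors (Theorem~\ref{thm_complete}).

In Section~\ref{sec_qap} we apply this to the formulations of the quadratic assignment problem that are compared in~\cite{HofW25}.
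Section~\ref{sec_conclusions} lists open problems.

\section{Closures and valid inequalities}
\label{sec_closures}

Let $P \subseteq [0,1]^N$ be a rational polytope given by a system $Ax \leq b$ that includes the variable bounds, and let $G = (B,E)$ be a simple graph on the $n \geq 1$ binary variables.
We denote by $\RLT_G(P)$ the projection onto $x$ of the set of all $(x,y) \in \R^N \times \R^{N \times B}$ with
\begin{subequations}
  \label{eq_rlt}
  \begin{alignat}{2}
    A y_{\star,j} &\leq b x_j &\quad& \forall j \in B, \label{eq_rlt_one} \\
    A (x - y_{\star,j}) &\leq b (1 - x_j) &\quad& \forall j \in B, \label{eq_rlt_zero} \\
    y_{j,j} &= x_j &\quad& \forall j \in B, \label{eq_rlt_diag} \\
    y_{i,j} &= y_{j,i} &\quad& \forall \{i,j\} \in E. \label{eq_rlt_symmetry}
  \end{alignat}
\end{subequations}
For the complete graph this is the RLT closure $\RLT_B(P)$ of~\cite{HofW25}, and for $E = \emptyset$ it is the lift-and-project closure $\LandP(P)$.
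Note that $G$ is unrelated to the sparsity of $A$.
In statements about all polytopes $P$, the graph $G$ is fixed and $N \supseteq B$ is arbitrary.
All our operations commute with scaling and translating continuous variables, so we let these range over any bounded intervals.

\paragraph{Disjunctions.}
A \emph{disjunction} is a finite family $\T$ of polytopes in $[0,1]^B$, called \emph{terms}, whose union contains $\{0,1\}^B$.
Its \emph{disjunctive hull} is
\[
  \T(P) \coloneqq \conv \Big( \bigcup_{T \in \T} \{ x \in P \mid x_B \in T \} \Big).
\]
We say that $\T$ \emph{enumerates} $C \subseteq B$ if $x_C$ is binary for every point $x$ of every term.
Since terms are convex, this requires at least $2^{|C|}$ of them.

Let $\Disj_t(P)$ be the intersection of $\T(P)$ over all disjunctions with at most $t$ terms.
Each term may be replaced by the convex hull of its binary points, so finitely many disjunctions suffice to define $\Disj_t$.
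The split closure $\Split(P)$~\cite{CookKS90} satisfies $\Disj_2(P) \subseteq \Split(P) \subseteq \LandP(P)$.
All three operators are monotone, and we write $\Disj_t^r$, $\Split^r$ and $\LandP^r$ for $r$ rounds of them.

\paragraph{Skew-symmetric matrices.}
A matrix $Q \in \R^{B \times B}$ is a \emph{$G$-matrix} if $\transpose{Q} = -Q$ and $Q_{i,j} = 0$ holds for all $\{i,j\} \notin E$.
For such a matrix we define
\begin{equation}
  q_j(x) \coloneqq x_j \sum_{i \in B} Q_{j,i} x_i \quad \forall j \in B,
  \qquad \text{so that} \qquad
  \sum_{j \in B} q_j(x) = 0.
  \label{eq_q}
\end{equation}
The following is a mixed-integer version of the dual description given by Lov{\'a}sz and Schrijver~\cite{LovaszS91}; see also~\cite{GoemansT01}.

\begin{proposition}
  \label{thm_dual}
  An affine function $c$ is nonnegative on $\RLT_G(P)$ if and only if there are a $G$-matrix $Q$ and affine functions $g_j$ with $c = \sum_{j \in B} g_j$ and
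  \begin{equation}
    g_j(x) \geq q_j(x) \quad \text{for all $j \in B$ and all $x \in P$ with $x_j \in \{0,1\}$.}
    \label{eq_dual}
  \end{equation}
\end{proposition}

\begin{proof}
  Assume~\eqref{eq_dual} and let $(x,y)$ satisfy~\eqref{eq_rlt}.
  If $0 < x_j < 1$, then the points $z^1 \coloneqq y_{\star,j}/x_j$ and $z^0 \coloneqq (x - y_{\star,j})/(1-x_j)$ lie in $P$ and have $z^1_j = 1$ and $z^0_j = 0$.
  Hence,
  \[
    g_j(x) = x_j g_j(z^1) + (1-x_j) g_j(z^0) \geq \sum_{i \in B} Q_{j,i} y_{i,j}.
  \]
  If $x_j$ is binary, then the bounds force $y_{\star,j} = x_j x$, and the same inequality follows from $x \in P$.
  By~\eqref{eq_rlt_symmetry}, the right-hand sides sum to $0$.

  Conversely, let $c$ be nonnegative on $\RLT_G(P)$.
  Due to the bounds, the homogeneous version of~\eqref{eq_rlt} has only the zero solution.
  Thus, whether or not~\eqref{eq_rlt} is feasible, LP duality expresses $c$ as the sum of a nonnegative constant, nonnegative multiples of the slacks of the inequalities, and multiples of the equations.
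  The equations~\eqref{eq_rlt_symmetry} contribute $\sum_{i,j \in B} Q_{j,i} y_{i,j}$ for some $G$-matrix $Q$.
  Let $s_j(x,y_{\star,j})$ be the contribution of~\eqref{eq_rlt_one}--\eqref{eq_rlt_diag} for index $j$, where the constant is added to one of the $s_j$.
  The functions $g_j \coloneqq s_j + \sum_{i \in B} Q_{j,i} y_{i,j}$ sum to $c$.
  Since $y_{\star,j}$ appears neither in $c$ nor in any other summand, $g_j$ depends only on $x$.
  For $x \in P$ with binary $x_j$, the choice $y_{\star,j} \coloneqq x_j x$ gives $s_j \geq 0$, which yields~\eqref{eq_dual}.
  \qed
\end{proof}

\paragraph{The hard polytopes.}
Proposition~\ref{thm_dual} suggests turning each $g_j$ into a continuous variable $w_j$.
For an integral $G$-matrix $Q$, let $M \coloneqq 1 + \max_j \sum_i |Q_{j,i}|$, and let $P(Q)$ be the set of all $(x,w) \in [0,1]^B \times [-M,M]^B$ with
\begin{equation}
  w_j \geq -M x_j
  \quad \text{and} \quad
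  w_j \geq (Qx)_j - M(1 - x_j)
  \qquad \forall j \in B.
  \label{eq_glover}
\end{equation}
This is Glover's linearization~\cite{Glover75} of the zero function $\transpose{x}Qx$.
Whenever $x_j$ is binary, the two constraints for $j$ are equivalent to $w_j \geq q_j(x)$.
By Proposition~\ref{thm_dual}, the inequality
\begin{equation}
  \transpose{\onevec} w \geq 0
  \label{eq_target}
\end{equation}
is valid for $\RLT_G(P(Q))$.
It is tight at $(v,q(v))$ for every $v \in \{0,1\}^B$.
On the other hand, $|(Qx)_j| \leq M-1$ implies
\begin{equation}
  \big( x, q(x) - \tfrac{1}{2} \unit{j} \big) \in P(Q)
  \quad \text{if $x_j = \tfrac{1}{2}$ and all other entries of $x$ are binary,}
  \label{eq_midpoint}
\end{equation}
where $\unit{j}$ is the $j$-th unit vector.

\section{Disjunctive hulls that dominate RLT}
\label{sec_hulls}

For the lower bounds in this section we fix a $G$-matrix $Q$ with $Q_{i,j} = \pm 1$ for all $\{i,j\} \in E$.
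For a nonempty face $F$ of $[0,1]^B$, let $\free(F)$ be the set of coordinates that are not constant on $F$, and let
\[
  \A_F \coloneqq \{ (x,w) \mid x \in \aff(F),~ w_j = q_j(x) ~~\forall j \in B \setminus \free(F) \}.
\]
This is an affine space with coordinates $x_j$ and $w_j$ for $j \in \free(F)$, and $F' \subseteq F$ implies $\A_{F'} \subseteq \A_F$.
If $U$ is the node set of a connected component of $G[\free(F)]$, then
\[
  c_U(x,w) \coloneqq \sum_{j \in U} \big( w_j - q_j(x) \big)
\]
is affine on $\A_F$, because all products of two free variables cancel.
The next lemma shows that violations of $c_U \geq 0$ are hard to cut off.
Its last step is an argument of Dash, G{\"u}nl{\"u}k and Molinaro~\cite{DashGM15} that is also used in~\cite{CornuejolsD23}.

\begin{lemma}
  \label{thm_survival}
  Let $F$ and $U$ be as above, let $K \subseteq P(Q)$ be a polytope containing all points of $P(Q)$ with binary $x$, and let $\mathcal{F}$ be a finite family of disjunctions.
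  Assume that for each $\T \in \mathcal{F}$ there is a face $F'$ of $F$ such that
  \begin{enumerate}[label=(\roman*)]
  \item some term of $\T$ meets the relative interior of $F'$, and
  \item some $(x',w') \in K \cap \A_F$ satisfies $x' \in F'$ and $c_U(x',w') < 0$.
  \end{enumerate}
  Then $c_U$ is negative at some point of $\A_F \cap \bigcap_{\T \in \mathcal{F}} \T(K)$.
\end{lemma}

\begin{proof}
  Let $H$ be the convex hull of the points $(v,q(v))$ and $(v,q(v) + \unit{j})$, where $v$ is a vertex of $F$ and $j \in \free(F) \setminus U$.
  We claim that $\aff(H)$ is the hyperplane $c_U = 0$ of $\A_F$.
  Clearly, $c_U$ vanishes on $H$.
  Let $\sum_{j \in \free(F)} \alpha_j w_j + \ell(x)$ be any affine function on $\A_F$ that vanishes on $H$.
  Then $\alpha_j = 0$ holds for $j \notin U$.
  The polynomial $\sum_{j \in U} \alpha_j q_j(x) + \ell(x)$ is multilinear in the free variables and vanishes at all vertices of $F$, so it is zero on $\aff(F)$.
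  For $i,j \in U$ its coefficient of $x_i x_j$ is $(\alpha_i - \alpha_j) Q_{i,j}$.
  Since $G[U]$ is connected, $\alpha$ is constant on $U$.
  Thus the function is a multiple of $c_U$, which proves the claim.

  Now consider $\T \in \mathcal{F}$, and let $\bar{x}$ be a point of a term that lies in the relative interior of $F'$.
  For a small $\varepsilon > 0$ we can write $\bar{x} = \varepsilon x' + (1-\varepsilon) \sum_v \mu_v v$, where the sum is a convex combination of vertices of $F'$.
  The point
  $\varepsilon (x',w') + (1-\varepsilon) \sum_v \mu_v (v,q(v))$
  lies in $K \cap \A_F$, projects to $\bar{x}$ and has $c_U < 0$.
  It therefore belongs to $\T(K)$.
  Moreover, $\T(K)$ contains $H$, and it contains the points $(v,q(v) + \unit{j})$ with $j \in U$, where $c_U > 0$.

  Fix a point $p$ in the relative interior of $H$.
  We have shown that every $\T(K)$ contains a neighborhood of $p$ in $\A_F$.
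  The same is true for their finite intersection, and $c_U$ takes negative values in every such neighborhood.
  \qed
\end{proof}

We can now characterize domination by a single round of disjunctions.

\begin{theorem}
  \label{thm_one_round}
  Let $\mathcal{F}$ be a finite family of disjunctions.
  Then
  \[
    \bigcap_{\T \in \mathcal{F}} \T(P) \subseteq \RLT_G(P)
  \]
  holds for all polytopes $P$ if and only if every connected component of $G$ is enumerated by some $\T \in \mathcal{F}$.
\end{theorem}

\begin{proof}
  Assume that every component is enumerated.
  Let $c$ be nonnegative on $\RLT_G(P)$ and decompose it as in Proposition~\ref{thm_dual}.
  For a component $C$ and a point $x \in P$ with binary $x_C$ we have $\sum_{j \in C} g_j(x) \geq \sum_{j \in C} q_j(x) = 0$.
  Hence, $\sum_{j \in C} g_j \geq 0$ is valid for $\T(P)$ if $\T$ enumerates $C$.
  Summing over all components shows that $c \geq 0$ is valid for the intersection.

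  Conversely, assume that no disjunction enumerates the component $C$.
  Then each $\T \in \mathcal{F}$ has a term with a point $\bar{x}$ such that $0 < \bar{x}_j < 1$ for some $j \in C$.
  Let $F'$ be the face of the cube that has $\bar{x}$ in its relative interior.
  It contains an edge in direction $j$, and~\eqref{eq_midpoint} provides a point above that edge with $c_C = -\frac{1}{2}$.
  We apply Lemma~\ref{thm_survival} with $F = [0,1]^B$, $U = C$ and $K = P(Q)$.
  It yields a point in all disjunctive hulls with $c_C = \sum_{j \in C} w_j < 0$.
  However, $\sum_{j \in C} w_j \geq 0$ is valid for $\RLT_G(P(Q))$ by Proposition~\ref{thm_dual}, applied to the part of $Q$ that belongs to $C$.
  \qed
\end{proof}

In particular, even all disjunctions with at most $2^n - 1$ terms together do not dominate RLT.

We turn to several rounds.
An \emph{elimination forest} of $G$ is a rooted forest on $B$ such that every edge of $G$ joins a node to one of its ancestors.
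Its \emph{height} is the largest number of nodes on a path from a root to a leaf.
Let $U_j$ consist of $j$ and its descendants, and let $\partial_j$ be the set of nodes outside $U_j$ that are adjacent in $G$ to a node of $U_j$.
The \emph{tree-depth} $\td(G)$ is the minimum height of an elimination forest, and the \emph{treewidth} $\tw(G)$ is the minimum of $\max_j |\partial_j|$ over all elimination forests; see~\cite{BodlaenderGHK95}.
The tree-depth of a graph is the maximum over its components, and deleting a node decreases it by at most $1$.

The next proof is a dynamic program on such a forest.
Bienstock and {\"O}zbay~\cite{BienstockO04} used treewidth in a related way, but for a graph that describes the constraints.

\begin{proposition}
  \label{thm_upper}
  Consider an elimination forest of $G$ of height $h$.
  Every inequality valid for $\RLT_G(P)$ is valid for $\LandP^h(P)$.
  Moreover, it becomes valid after successively adding at most $\sum_{j \in B} 2^{|\partial_j|}$ lift-and-project cuts to $P$.
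\end{proposition}

\begin{proof}
  Write the inequality as $c \geq 0$.
  In this proof, $Q$ and $g_j$ are those that Proposition~\ref{thm_dual} provides for $c$, and $\gamma \coloneqq \max_{i,k} |Q_{i,k}|$.
  For $j \in B$ and $a \in \{0,1\}^{\partial_j}$, the function $d_a(x) \coloneqq \sum_{k \in \partial_j} |x_k - a_k|$ is affine on the cube.
  Consider the linear inequality
  \begin{equation}
    \sum_{i \in U_j} \varphi_i(x) \geq 0,
    \quad \text{where} \quad
    \varphi_i(x) \coloneqq g_i(x) - x_i \sum_{k \in \partial_j} Q_{i,k} a_k + \gamma d_a(x).
    \label{eq_subtree}
  \end{equation}
  We claim that it holds for every $x \in P$ with binary $x_j$ that satisfies all inequalities~\eqref{eq_subtree} of the children of $j$.

  For a child $j'$ we have $\partial_{j'} \subseteq \partial_j \cup \{j\}$.
  Let $a' \in \{0,1\}^{\partial_{j'}}$ agree with $a$ on $\partial_j$ and with $x_j$ on $j$.
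  Then $d_{a'}(x) \leq d_a(x)$ holds, and $Q_{i,k} = 0$ holds for $i \in U_{j'}$ and $k \in (\partial_j \cup \{j\}) \setminus \partial_{j'}$.
  Summing the inequalities for $(j',a')$ over all children yields
  \[
    \sum_{i \in U_j \setminus \{j\}} \varphi_i(x) \geq \sum_{i \in U_j \setminus \{j\}} Q_{i,j} x_i x_j.
  \]
  All neighbors of $j$ lie in $U_j \cup \partial_j$, so~\eqref{eq_dual} and the choice of $\gamma$ yield
  \[
    \varphi_j(x) \geq \sum_{i \in U_j \setminus \{j\}} Q_{j,i} x_i x_j.
  \]
  The two right-hand sides cancel, which proves the claim.

  Hence, the inequalities~\eqref{eq_subtree} can be added from the leaves to the roots, each as a cut for the disjunction on $x_j$, and all of them are valid for $\LandP^h(P)$.
  A root $j$ has $\partial_j = \emptyset$, so the inequalities of the roots sum to $c \geq 0$.
  \qed
\end{proof}

It turns out that this number of rounds is optimal, and that no other two-term disjunctions can reduce it.

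\begin{theorem}
  \label{thm_rounds}
  For every graph $G$ and every integer $r \geq 0$, the following statements are equivalent.
  \begin{enumerate}[label=(\roman*)]
  \item $r \geq \td(G)$.
  \item $\LandP^r(P) \subseteq \RLT_G(P)$ holds for all polytopes $P$.
  \item $\Split^r(P) \subseteq \RLT_G(P)$ holds for all polytopes $P$.
  \item $\Disj_2^r(P) \subseteq \RLT_G(P)$ holds for all polytopes $P$.
  \end{enumerate}
  More generally, if $t \geq 2$ and $\Disj_t^r(P) \subseteq \RLT_G(P)$ holds for all polytopes $P$, then $r \lfloor \log_2 t \rfloor \geq \td(G)$.
  For the complete graph this condition is also sufficient.
\end{theorem}

\begin{proof}
  Proposition~\ref{thm_upper} shows that (i) implies (ii).
  By monotonicity, (ii) implies (iii) and (iii) implies (iv).
  The remaining implication is the case $t = 2$ of the general statement, which we prove next.

  Let $k \coloneqq \lfloor \log_2 t \rfloor$ and $K_r \coloneqq \Disj_t^r(P(Q))$.
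  We show by induction on $r$ that, for every face $F$ with $\td(G[\free(F)]) > kr$, some point of $K_r \cap \A_F$ violates~\eqref{eq_target}.
  The choice $F = [0,1]^B$ then yields the statement.
  For $r = 0$, the face contains an edge of the cube, and~\eqref{eq_midpoint} provides the point.

  Let $r \geq 1$.
  By passing to a face of $F$, we can assume that $U \coloneqq \free(F)$ induces a connected graph.
  By~\eqref{eq_q}, we then have $c_U = \transpose{\onevec} w$ on $\A_F$.
  Consider a disjunction with at most $t < 2^{k+1}$ terms.
  One of its terms contains more than $2^{|U|-k-1}$ vertices of $F$.
  Let $F'$ be the smallest face containing these vertices.
  Their barycenter lies in the term and in the relative interior of $F'$.
  Furthermore, $|\free(F')| \geq |U| - k$ implies $\td(G[\free(F')]) > k(r-1)$.
  By induction, $K_{r-1} \cap \A_{F'} \subseteq K_{r-1} \cap \A_F$ contains a point that violates~\eqref{eq_target}, and its $x$-part lies in $F'$.
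  Lemma~\ref{thm_survival}, applied to $K_{r-1}$ and the finitely many disjunctions that define $\Disj_t$, completes the induction.

  Finally, the complete graph has tree-depth $n$.
  If $rk \geq n$, then enumerating up to $k$ new variables in each round produces the mixed-integer hull~\cite{Balas98}, which is contained in $\RLT_G(P)$.
  \qed
\end{proof}

\begin{remark}
  The closure $\widehat{\RLT}_B(P)$ of~\cite{HofW25}, which also multiplies by continuous variables, lies between the mixed-integer hull and $\RLT_B(P)$.
  Hence, the statements of Theorems~\ref{thm_one_round} and~\ref{thm_rounds} for the complete graph hold for it as well.
\end{remark}

\section{Branch-and-cut}
\label{sec_bc}

A large rank does not rule out a short derivation, and a solver may mix cutting with branching.
We use a model of proofs in the spirit of~\cite{BasuCDJ22}.

Let $\bar{X} \subseteq \{0,1\}^B$ be a nonempty set of feasible binary vectors; by default, $\bar{X} = \{0,1\}^B$.
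In this section the terms of a disjunction only have to cover $\bar{X}$.
A \emph{branch-and-cut tree} has a polyhedron $K$ at each node, and each inner node uses some disjunction $\T$.
Either it \emph{branches}, and has a child $\{ (x,w) \in K \mid x \in T \}$ for each $T \in \T$.
Or it \emph{cuts}, and its only child arises from $K$ by adding an inequality that is valid for all these sets.
The tree is a \emph{refutation} of the system at its root if all leaves are empty.
Its \emph{size} is one plus the total number of terms used at all inner nodes.
Nothing is charged for describing the terms or for solving LPs.

Our lower bounds are for refutations of a system that contains the \emph{cutoff}
\begin{equation}
  \transpose{\onevec} w \leq -1.
  \label{eq_cutoff}
\end{equation}
A tree that makes~\eqref{eq_target} valid at all leaves becomes such a refutation when~\eqref{eq_cutoff} is added.
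A refutation may, in addition, use the cutoff to generate cuts.

We follow the bottleneck counting method of Haken~\cite{Haken85}, with a subadditive measure of progress as in~\cite{BenSassonW01}.
For binary $v$, the point $(v,q(v) - \unit{j})$ satisfies the cutoff and all constraints of $P(Q)$ except for one that involves $w_j$.
We record which of these points are cut off by an inequality $f \geq 0$.
For an affine function $f(x,w) = \transpose{\alpha} w + \ell(x)$ and $S \subseteq B$, let
\begin{align*}
  S(f,v) &\coloneqq \{ j \in B \mid f(v,q(v) - \unit{j}) < 0 \} = \{ j \in B \mid \alpha_j > f(v,q(v)) \}, \\
  Z(f,S) &\coloneqq \{ v \in \{0,1\}^B \mid S(f,v) = S \}.
\end{align*}
For fixed $f$, the sets $S(f,v)$ form a chain, so there are at most $n+1$ of them.
The cutoff has $S(f,v) = \emptyset$, and the constant $f = -1$ has $S(f,v) = B$.
If $f(v,q(v)) \geq 0$, then $S(f,v)$ is contained in the support of $\alpha$.

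\begin{lemma}
  \label{thm_triples}
  For every refutation of size $\sigma$ of a system in $\R^B \times \R^B$, there is a set of at most $(2n+1)\sigma$ triples $(f_0,f_1,f_2)$ of affine functions with the following property.
  Let $v \in \bar{X}$ and let some affine functions be \emph{marked}.
  Assume that $-1$ is marked, and that $f$ is unmarked whenever $S(f,v) = \emptyset$ or $f \geq 0$ belongs to the initial system.
  Then there is a triple in which $f_0$ is marked, $f_1$ and $f_2$ are unmarked, and
  \begin{equation}
    S(f_0,v) \subseteq S(f_1,v) \cup S(f_2,v).
    \label{eq_subadditive}
  \end{equation}
\end{lemma}

\begin{proof}
  Consider a cut $g \geq 0$ and one term of its disjunction.
  By Farkas' lemma, $g$ or $-1$ equals $\sum_{k=1}^p \mu_k g_k$, where $\mu_k > 0$ and each $g_k \geq 0$ is an inequality of the node, an inequality of the term, or $1 \geq 0$.
  For each leaf there is such a representation of $-1$.
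  This gives at most $\sigma$ representations, and by Carath{\'e}odory's theorem we can assume $p \leq 2n+1$.
  For each of them we form the partial sums $s_0 \coloneqq 0$ and $s_k \coloneqq s_{k-1} + \mu_k g_k$, and we take the triples $(s_k,s_{k-1},g_k)$.
  All of these satisfy~\eqref{eq_subadditive}.

  Given $v$, walk from the root to a leaf, choosing at each inner node a term that contains $v$.
  List, in this order, the partial sums for the cuts on the way (with the chosen terms) and those for the leaf.
  The list ends with $-1$, so it has a first marked entry $s_k$.
  We have $k \geq 1$, and $s_{k-1}$ is unmarked.
  It remains to check that $g_k$ is unmarked.
  This holds by assumption if $g_k$ belongs to the initial system.
  If $g_k$ is $1$ or stems from a chosen term, then it depends only on $x$ and is nonnegative at $v$, so $S(g_k,v) = \emptyset$.
  Otherwise, $g_k$ is an earlier cut.
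  The last partial sum for that cut is unmarked, so it equals $g_k$ rather than $-1$.
  \qed
\end{proof}

The second ingredient is a matrix for which the sets $Z(f,S)$ are highly structured.
The underlying reason is that an inequality has only $n$ coefficients $\alpha_j$, while $Q$ has $|E|$ independent entries.
We make this precise using the relation between spaces of rank-one matrices and matroid intersection~\cite{Lovasz89}.
By $\delta(S)$ we denote the set of edges of $G$ with exactly one end in $S$.

\begin{lemma}
  \label{thm_generic}
  For every graph $G$ there is an integral $G$-matrix $Q$, with entries of $O(n^4)$ bits, that has the following property.
  For every affine function $f$ and every $S \subseteq B$ with $Z(f,S) \neq \emptyset$, there are disjoint sets $I,D \subseteq E$ such that
  \begin{enumerate}[label=(\roman*)]
  \item $\delta(S) \subseteq I \cup D$,
  \item no cycle of $G - D$ contains an edge of $I$ (in particular, $I$ is a forest), and
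  \item for each $\{i,j\} \in D$, the product $x_i x_j$ agrees on $Z(f,S)$ with an affine function plus a linear combination of the products $x_k x_l$ with $\{k,l\} \in I$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Orient the edges arbitrarily and consider a nonempty set $Z \subseteq \{0,1\}^B$.
  For an edge $e = (i,j)$, let $\chi_e \coloneqq \unit{i} - \unit{j}$, and let $\lambda_e$ be the class of $x_i x_j$ in the space of functions on $Z$ modulo affine functions.
  Denote the rank functions of these two families of vectors by $r_\chi$ and $r_\lambda$.
  By the matroid intersection theorem~\cite{Edmonds70}, there are a set $I^\star \subseteq E$ that is independent in both families and a set $E' \subseteq E$ with
  \begin{equation}
    |I^\star| = r_\lambda(E') + r_\chi(E \setminus E').
    \label{eq_edmonds}
  \end{equation}
  Let $I \coloneqq I^\star \cap E'$ and $D \coloneqq E' \setminus I$.
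  By~\eqref{eq_edmonds}, the inequalities $|I| \leq r_\lambda(E')$ and $|I^\star \setminus E'| \leq r_\chi(E \setminus E')$ are tight.
  The first equality means that (iii) holds on $Z$.
  Moreover, $r_\chi(I \cup (E \setminus E')) \geq |I^\star| = |I| + r_\chi(E \setminus E')$.
  Thus no edge of $I$ takes part in a linear dependency among the $\chi_e$ with $e \in E \setminus D$, which is (ii).
  It remains to choose $Q$ such that $\delta(S) \subseteq E'$ holds whenever $Z = Z(f,S)$.

  \medskip

  For $\xi \in \R^E$, consider the linear map
  \[
    \Phi_{Z,\xi}(\alpha) \coloneqq \sum_{e = (i,j) \in E} \xi_e (\alpha_i - \alpha_j) \lambda_e
    \qquad \text{for } \alpha \in \R^B.
  \]
  It has rank $|I^\star|$ if $\xi$ is the incidence vector of $I^\star$.
  Hence, some minor of order $|I^\star|$ is a nonzero polynomial in $\xi$, and its degree is less than $n$.
  The multilinear polynomials of degree at most $2$ form a space of dimension at most $n^2+1$.
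  Therefore, $Z$ has a subset of at most $n^2+1$ points on which exactly the same of these polynomials vanish, and which thus yields the same linear relations among the $\lambda_e$.
  These relations determine the rank of $\Phi_{Z,\xi}$ as well as $|I^\star|$.
  Consequently, at most $2^{n(n^2+1)}$ minors suffice for all $Z$.
  Their product has degree less than $\tau \coloneqq n 2^{n(n^2+1)}$, so it is nonzero at some $\xi \in \{1,\dotsc,\tau\}^E$.
  We fix this $\xi$ and obtain $\dim \ker \Phi_{Z,\xi} \leq n - |I^\star|$ for all $Z$.

  The space $W \coloneqq \{ \alpha \mid \alpha_i = \alpha_j ~\forall (i,j) \in E \setminus E' \}$ has dimension $n - r_\chi(E \setminus E')$, and its image under $\Phi_{Z,\xi}$ has dimension at most $r_\lambda(E')$.
  By~\eqref{eq_edmonds}, it meets the kernel in a space of dimension at least $n - |I^\star|$.
  This shows
  \begin{equation}
    \ker \Phi_{Z,\xi} \subseteq W.
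    \label{eq_kernel}
  \end{equation}

  \medskip

  Let $\Lambda \coloneqq 1 + (2n+2)! \, (n\tau)^{2n+2}$, and let $Q_{i,j} \coloneqq \Lambda \xi_e$ and $Q_{j,i} \coloneqq -\Lambda \xi_e$ for each edge $e = (i,j)$.
  These numbers have $O(n^4)$ bits.
  Consider $f = \transpose{\alpha} w + \ell(x)$ and a nonempty set $Z = Z(f,S)$.
  We can assume $\emptyset \neq S \neq B$, since otherwise $\delta(S)$ is empty.
  Every $v \in Z$ satisfies
  \[
    a_0 \coloneqq \max_{j \notin S} \alpha_j \leq f(v,q(v)) < \min_{j \in S} \alpha_j \eqqcolon a_1.
  \]
  Consider the following LP, whose $2n+2$ variables are $\alpha' \in \R^B$, the coefficients of an affine function $\ell'$, and $\varepsilon$:
  \begin{align*}
    \min \varepsilon \quad \text{s.t.} \quad
    & \alpha'_j \geq 1 ~~\forall j \in S, \qquad \alpha'_j \leq 0 ~~\forall j \in B \setminus S, \\
    & 0 \leq \tfrac{1}{\Lambda} \transpose{q(v)} \alpha' + \ell'(v) \leq \varepsilon ~~\forall v \in Z.
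  \end{align*}
  Due to $\transpose{\onevec} q(v) = 0$, a feasible solution is given by
  \[
    \alpha' = \frac{\alpha - a_0 \onevec}{a_1 - a_0}, \qquad
    \ell' = \frac{\ell - a_0}{\Lambda (a_1 - a_0)}, \qquad
    \varepsilon = \frac{1}{\Lambda}.
  \]
  The optimal value thus lies in $[0,1/\Lambda]$.
  All data of the LP are integers of absolute value at most $n\tau$.
  By Cramer's rule, the optimal value is a fraction with denominator less than $\Lambda$, so it is $0$.
  Since $\frac{1}{\Lambda} \transpose{q(x)} \alpha' = \sum_{e = (i,j)} \xi_e (\alpha'_i - \alpha'_j) x_i x_j$, an optimal $\alpha'$ lies in $\ker \Phi_{Z,\xi}$.
  It takes different values at the two ends of every edge of $\delta(S)$.
  By~\eqref{eq_kernel}, we conclude $\delta(S) \subseteq E'$.
  \qed
\end{proof}

We are ready to determine the size of branch-and-cut proofs for every graph.

\begin{theorem}
  \label{thm_treewidth}
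  Let $G$ be a graph on $n$ nodes.
  \begin{enumerate}[label=(\roman*)]
  \item
    For every polytope $P$, every inequality valid for $\RLT_G(P)$ can be derived with at most $n 2^{\tw(G)}$ lift-and-project cuts.
  \item
    Let $Q$ be as in Lemma~\ref{thm_generic}.
    Although~\eqref{eq_target} is valid for $\RLT_G(P(Q))$, every refutation of $P(Q)$ with the cutoff~\eqref{eq_cutoff} has size at least
    \[
      \frac{(4/3)^{\lfloor \tw(G)/24 \rfloor}}{4(n+1)^2}.
    \]
  \end{enumerate}
\end{theorem}

\begin{proof}
  Statement (i) follows from Proposition~\ref{thm_upper}.
  For (ii), let $k \coloneqq \lfloor \tw(G)/24 \rfloor$, where we can assume $k \geq 1$.
  Call $S \subseteq B$ \emph{separable} if there is a set $C_S$ of at most $8k-2$ nodes such that no cycle of $G - C_S$ contains an edge of $\delta(S)$.
  We fix one such $C_S$ for each separable $S$.

  We first show that
  \begin{equation}
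    |Z(f,S)| \leq (3/4)^k \, 2^n \quad \text{if $S$ is not separable.}
    \label{eq_rare}
  \end{equation}
  Assume $Z(f,S) \neq \emptyset$ and take $I$ and $D$ from Lemma~\ref{thm_generic}.
  If a maximal matching in $D$ had fewer than $4k$ edges, then its at most $8k-2$ ends would cover $D$, and $S$ would be separable by (i) and (ii) of that lemma.
  So $D$ contains a matching with $4k$ edges.
  The ends of any $p$ of these edges span at most $2p-1$ edges of the forest $I$, so one of them is joined by $I$ to at most three others.
  By repeatedly selecting such an edge and discarding those others, we find $k$ matching edges such that no edge of $I$ joins two of their $2k$ ends.

  Fix the other $n-2k$ variables in any way, and let $Z'$ be the corresponding part of $Z(f,S)$.
  All products belonging to $I$ are affine on $Z'$, and hence so are the products of the $k$ selected edges.
  Every function on $Z'$ is a multilinear polynomial in $2k$ variables, and each monomial that contains a selected product can be replaced by monomials of lower degree.
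  Thus, $3^k$ monomials span all functions on $Z'$.
  This gives $|Z'| \leq 3^k$ and proves~\eqref{eq_rare}.

  \medskip

  Next, we classify the separable sets.
  By a theorem of Seymour and Thomas~\cite{SeymourT93}, $G$ has a \emph{bramble} $\mathcal{B}$ of order $\tw(G)+1$.
  This is a family of connected node sets, any two of which intersect or are joined by an edge, such that no set of at most $\tw(G)$ nodes meets all of them.
  For $C' \subseteq B$ with $|C'| \leq 24k-6$, let $\mathcal{B}_{C'}$ consist of the members that avoid $C'$.
  No two nodes meet all members of $\mathcal{B}_{C'}$.
  We call the components of a graph that remain after deleting all bridges its \emph{pieces}.
  We claim that, for every $C \subseteq C'$, exactly one piece of $G - C$ meets all members of $\mathcal{B}_{C'}$.

  All members lie in one component of $G - C$.
  Contracting its pieces gives a tree in which the members become subtrees.
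  If two of these subtrees were disjoint, then the two members would lie on different sides of a bridge.
  A third member that avoids both ends of this bridge would be neither adjacent to nor intersect one of the two, which is impossible.
  So the subtrees intersect pairwise, and therefore they share a node.
  This proves existence.
  If two pieces met all members, then every member would contain the ends of a bridge between them, which is again impossible.

  Let $\core(C)$ be the piece obtained for $C' = C$.
  It has more than two nodes.
  For $C \subseteq C'$, both $\core(C)$ and the piece of $G - C$ that contains $\core(C')$ meet all members of $\mathcal{B}_{C'}$.
  Uniqueness yields $\core(C') \subseteq \core(C)$.

  If $S$ is separable, then all edges of $\delta(S)$ in $G - C_S$ are bridges, so $\core(C_S)$ is contained in $S$ or disjoint from $S$.
  Call $S$ \emph{large} if it is separable and contains $\core(C_S)$.
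  The set $B$ is large, while sets with at most one element are not.
  If $S_0$ is large and $S_1$ and $S_2$ are separable but not large, then
  \begin{equation}
    \emptyset \neq \core(C_{S_0} \cup C_{S_1} \cup C_{S_2}) \subseteq S_0 \setminus (S_1 \cup S_2).
    \label{eq_tangle}
  \end{equation}

  \medskip

  Finally, consider a refutation of size $\sigma$ and a point $v \in \{0,1\}^B$.
  Mark $f$ if $S(f,v)$ is large.
  The inequalities of the initial system have $|S(f,v)| \leq 1$, so Lemma~\ref{thm_triples} provides a triple.
  By~\eqref{eq_subadditive} and~\eqref{eq_tangle}, one of $S(f_1,v)$ and $S(f_2,v)$ is not separable.
  Each triple gives rise to at most $2(n+1)$ nonempty sets $Z(f_1,S)$ and $Z(f_2,S)$.
  With~\eqref{eq_rare} we obtain
  \[
    2^n \leq (2n+1)\sigma \cdot 2(n+1) \cdot (3/4)^k \, 2^n,
  \]
  which implies the bound.
  \qed
\end{proof}

\begin{corollary}
  For a class of graphs $G$, all inequalities valid for the closures $\RLT_G(P)$ have branch-and-cut proofs of size polynomial in $n$ if and only if $\tw(G) = O(\log n)$ holds on the class.
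  In this case, lift-and-project cuts suffice.
\end{corollary}

The three measures of Theorems~\ref{thm_one_round}, \ref{thm_rounds} and~\ref{thm_treewidth} can be far apart.
If $G$ is a path, then a single round needs a disjunction with $2^n$ terms and split cuts need exactly $\lceil \log_2(n+1) \rceil$ rounds, while $2n$ cuts suffice for each inequality.

For RLT itself we can determine the exponent, and we can do so for every set $\bar{X}$.
A \emph{local formulation} for $Q$ and $\bar{X}$ is a finite system of linear inequalities in $(x,w)$ with two properties.
First, it is satisfied by $(v,q(v))$ for all $v \in \bar{X}$.
Second, for each inequality, the set $J$ of indices of the $w$-variables that appear in it satisfies $\sum_{j \in J} v_j \leq 1$ for all $v \in \bar{X}$.
An example is $P(Q)$ together with a complete description of $\conv(\bar{X})$.

\begin{theorem}
  \label{thm_complete}
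  Let $Q$ be as in Lemma~\ref{thm_generic} for the complete graph.
  For every nonempty $\bar{X} \subseteq \{0,1\}^B$, every refutation of a local formulation with the cutoff~\eqref{eq_cutoff} has size at least
  \[
    \frac{|\bar{X}|}{16 (n+1)^7 \, 2^{6\sqrt{2n}}}.
  \]
  In particular, deriving the RLT inequality~\eqref{eq_target} for $P(Q)$ requires size $2^{n - O(\sqrt{n})}$.
\end{theorem}

\begin{proof}
  Fix $S \subseteq B$ and let $s \coloneqq \sqrt{2n}$.
  A \emph{fiber of the first kind} is a set of binary points defined by fixing $x_S$, and a \emph{fiber of the second kind} is defined by fixing $x_{B \setminus S}$.
  For a nonempty set $Z \subseteq \{0,1\}^B$, let $V(Z)$ be the space of functions on $Z$ spanned by the affine functions and the products $x_i x_j$ with $i \in S$ and $j \notin S$.
  Let $\rho(Z)$ be its dimension.
  We show by induction on $|Z|$ that $Z$ is covered by at most $\rho \, 2^{s + \rho/s}$ fibers, where $\rho \coloneqq \rho(Z)$.

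  This is clear for $|Z| = 1$.
  Otherwise, some $x_i$ is not constant on $Z$, and by symmetry we can assume $i \in S$.
  For $\beta \in \{0,1\}$, let $Z_\beta \coloneqq \{ v \in Z \mid v_i = \beta \}$, and let $d_\beta$ be the affine dimension of the projection of $Z_\beta$ onto the coordinates in $B \setminus S$.
  The points of this projection are determined by $d_\beta$ of their coordinates, so $Z_\beta$ is covered by $2^{d_\beta}$ fibers.
  The restriction map $V(Z) \to V(Z_0)$ is surjective.
  Its kernel contains the products of $x_i$ with all affine functions of $x_{B \setminus S}$, which form a space of dimension $d_1 + 1$.
  Together with the same argument for $1 - x_i$, this gives
  \[
    \rho(Z_0) \leq \rho - d_1 - 1
    \quad \text{and} \quad
    \rho(Z_1) \leq \rho - d_0 - 1.
  \]
  If $d_\beta \leq s$ for some $\beta$, then we cover $Z_\beta$ by at most $2^s$ fibers and, by induction, $Z_{1-\beta}$ by at most $(\rho - 1) 2^{s + \rho/s}$ fibers.
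  Otherwise, $\rho(Z_\beta) \leq \rho - s$ holds for both $\beta$, and by induction each part is covered by at most $\frac{1}{2} \rho \, 2^{s + \rho/s}$ fibers.
  The claim follows in both cases.

  \medskip

  In the complete graph, $\delta(S)$ contains all pairs with exactly one element in $S$, and a forest has at most $n-1$ edges.
  Hence, Lemma~\ref{thm_generic} yields $\rho(Z(f,S)) \leq 2n$ whenever $Z(f,S)$ is nonempty.
  For every $f$ and $S$ we can thus fix a cover of $Z(f,S) \cap \bar{X}$ by at most $\kappa \coloneqq 2n \, 2^{2\sqrt{2n}}$ fibers, each with a specified kind.
  In three cases we choose a particular cover.
  For $S = \emptyset$ we use the single fiber of the first kind.
  For $f = -1$, where $S = B$, we use the single fiber of the second kind.
  If $f \geq 0$ belongs to the local formulation, then $S(f,v) \subseteq J$ holds for all $v \in \bar{X}$, so $v_S$ takes at most $n+1 \leq \kappa$ values, and we use only fibers of the first kind.

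  Consider a refutation of size $\sigma$ and a point $v \in \bar{X}$.
  For each $f$, select a fiber containing $v$ from the cover for $f$ and $S(f,v)$, and mark $f$ if this fiber is of the second kind.
  By our choices, Lemma~\ref{thm_triples} applies and provides a triple.
  The fiber selected for $f_0$ determines $v$ outside $S(f_0,v)$.
  Those selected for $f_1$ and $f_2$ determine $v$ on $S(f_1,v)$ and on $S(f_2,v)$.
  By~\eqref{eq_subadditive}, the three fibers together determine $v$.
  For each function there are at most $(n+1)\kappa$ choices of a set and a fiber, so
  \[
    |\bar{X}| \leq (2n+1)\sigma \cdot \big( (n+1) \kappa \big)^3 \leq 16 (n+1)^7 \, 2^{6\sqrt{2n}} \, \sigma
  \]
  holds, as claimed.
  \qed
\end{proof}

Branching on the individual points of $\bar{X}$ refutes $P(Q)$ with the cutoff in size $|\bar{X}| + 1$.
Theorem~\ref{thm_complete} is therefore tight up to the factor $2^{O(\sqrt{n})}$.

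\section{Quadratic assignment problem}
\label{sec_qap}

Let $B \coloneqq \{1,\dotsc,m\}^2$ and let $\bar{X} \subseteq \{0,1\}^B$ be the set of permutation matrices.
The \emph{quadratic assignment problem} of order $m$ is to minimize $\sum_{i,j \in B} \bar{q}_{j,i} x_j x_i$ over $\bar{X}$ for given costs $\bar{q} \geq 0$.
Compact linearizations minimize $\transpose{\onevec} u$, where $u \in \R^B$ models
\begin{equation}
  u_j = x_j \sum_{i \in B} \bar{q}_{j,i} x_i \quad \forall j \in B.
  \label{eq_qap_coupling}
\end{equation}
By a \emph{row-column formulation} we mean a finite linear system in $(x,u)$ that contains the assignment equations, is satisfied by all $x \in \bar{X}$ with $u$ as in~\eqref{eq_qap_coupling}, and in which each constraint involves $u$-variables of only one row or only one column.
This class was introduced in~\cite{HofW25}.
Up to an affine change of the continuous variables, it contains the linearizations of Kaufman and Broeckx~\cite{KaufmanB78} and of Xia and Yuan~\cite{XiaY06}.

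Hof and Walter proved that no such formulation has a better LP bound than the RLT formulation of Adams and Johnson~\cite{AdamsJ94}.
We show that making up the difference by branch-and-cut can take nearly as long as listing all assignments.

\begin{corollary}
  \label{thm_qap}
  For every $m$ there is a quadratic assignment problem of order $m$, with nonnegative integer costs of polynomial encoding length, such that the following holds.
  The Adams-Johnson bound equals the optimal value $z^\star$.
  However, for every row-column formulation, every branch-and-cut refutation of the formulation together with $\transpose{\onevec} u \leq z^\star - 1$ has size at least $m!/2^{O(m)}$.
\end{corollary}

\begin{proof}
  Take $Q$ from Theorem~\ref{thm_complete} for $n = m^2$, let $\gamma \coloneqq \max_{i,j} |Q_{i,j}|$, and define $\bar{q}_{j,i} \coloneqq Q_{j,i} + \gamma$ for all $i,j \in B$.
  Every assignment has cost $z^\star = \gamma m^2$.
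  A solution of the Adams-Johnson relaxation has a symmetric matrix $y$ with $\sum_{i \in B} y_{i,j} = m x_j$ for all $j \in B$.
  Its objective value is thus $\gamma \sum_{i,j \in B} y_{i,j} = \gamma m^2$ as well.

  The substitution $w \coloneqq u - \gamma m x$ maps refutations to refutations of the same size.
  For $x \in \bar{X}$ it turns~\eqref{eq_qap_coupling} into $w = q(x)$, so it turns a row-column formulation into a local formulation.
  In the presence of the assignment equations, $\transpose{\onevec} u \leq z^\star - 1$ is equivalent to~\eqref{eq_cutoff}.
  The bound follows from Theorem~\ref{thm_complete} with $|\bar{X}| = m!$ and $\sqrt{n} = m$.
  \qed
\end{proof}

These instances become trivial once the costs are symmetrized.
More generally, Adams, Forrester and Glover~\cite{AdamsFG04} showed how to strengthen compact linearizations by rewriting the objective with RLT multipliers.
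Corollary~\ref{thm_qap} shows that if this step is omitted, then no choice of disjunctions for branching and cutting can replace it efficiently.

\section{Conclusions}
\label{sec_conclusions}

RLT dominates few disjunctions~\cite{HofW25}, and yet it is as hard to dominate by disjunctions as the mixed-integer hull: exactly so for the number of terms and rounds, and up to a factor $2^{O(\sqrt{n})}$ for the size of branch-and-cut proofs.
When only some symmetry equations are imposed, these three costs are governed by the components, the tree-depth and the treewidth of their graph.

Our lower bounds use $n$ continuous variables.
Some are necessary as long as terms are unrestricted, since the integer hull of a pure binary program can itself serve as a term.
For restricted families of disjunctions, the pure case remains meaningful.

\begin{question}
  For $B = N$, how many rounds of split cuts are needed to dominate $\RLT_G$?
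\end{question}

The matrices in Section~\ref{sec_hulls} have entries $0$ and $\pm 1$.
In contrast, Lemma~\ref{thm_generic} is an existence statement and produces large numbers.

\begin{question}
  Do exponential bounds as in Theorems~\ref{thm_treewidth} and~\ref{thm_complete} hold for explicit matrices with entries $0$ and $\pm 1$?
\end{question}

Finally, our assignment instances depend on the asymmetry of their costs.

\begin{question}
  Does a superpolynomial bound as in Corollary~\ref{thm_qap} hold for symmetric costs?
\end{question}

\end{document}
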